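\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf Robust $\mathcal{L}_2$ Filtering of Uncertain Lipschitz Systems:\\ A Short Proof via a Single Test Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the LMI condition of Abbaszadeh and Marquez for robust $H_\infty$ filtering of Lipschitz systems with norm-bounded, time-varying parametric uncertainty. The quadratic form of the LMI is evaluated at one vector built from the trajectory. No estimate of a cross term, Riccati inequality or Schur complement is used. Every solution of the strict LMI is shown to give exponential stability of the undisturbed plant and error, the prescribed $\mathcal{L}_2$ gain from zero initial states, and the prescribed decay rate for the nominal undisturbed plant. As in the original theorem, the nonlinearity vanishes at the origin, and the conclusions are global or local according to the Lipschitz condition.
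\end{abstract}

\emph{Keywords:} Lipschitz Systems, Robust Observers, $H_\infty$ Filtering, Linear Matrix Inequalities, Dissipation Inequalities

\section{Introduction}

Robust $H_\infty$ observers for Lipschitz plants with uncertain parameters have been studied since the early 1990s. De Souza, Xie and Wang \cite{deSouza} gave sufficient conditions of Riccati type, and Xu and Van Dooren \cite{Xu} gave conditions in the form of linear matrix inequalities (LMIs). In both works the Lipschitz constant is part of the data. Abbaszadeh and Marquez \cite[Theorem 1]{AM} found an LMI in which this constant is a decision variable and can therefore be maximized. Their observer has three properties, which hold globally if the nonlinearity is globally Lipschitz and locally otherwise:
\begin{itemize}
\item (Stability) Without disturbance, the error dynamics is asymptotically stable for every admissible uncertainty.
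\item (Filtering) From zero initial states, the $\mathcal{L}_2$ gain from the disturbance to the weighted error is at most $\mu$.
\item (Decay) For the nominal undisturbed plant, the error decays at least at a prescribed rate $\beta$.
\end{itemize}
The proof in \cite{AM} bounds five cross terms in the derivative of a Lyapunov function, three of them by a lemma from \cite{Wang}. It collects these bounds into expressions that are quadratic in the decision variables, and then restores linearity by Schur complements.

In this article we prove the same theorem, with the same LMI and Lyapunov function, without these steps. Bounding a cross term amounts to maximizing over an auxiliary variable, and the Schur complement brings such variables back. Both operations can be omitted if the auxiliary variables are given their actual values along the trajectory. The obstacle is that the LMI has no separate columns for the nonlinearity and for the uncertainty $M_1F(t)N_1$ in the state matrix. They are merged in the matrix $S=(I+M_1M_1^T)^{1/2}$. We merge the corresponding signals in the same way, using the fact that $S^{-1}[\,I\ \ M_1\,]$ has orthonormal rows.

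The ingredients are classical. Dissipation inequalities are due to Willems \cite{Willems}, and treating uncertain terms as inputs with quadratic bounds is standard \cite{Boyd}. The closest argument we know is that of Corless and Chakrabarty \cite[Lemma 7]{Corless}, who multiply an observer LMI on both sides by a vector of signals; see also \cite{Acikmese} and, for uncertain linear plants, \cite{BB}. Applied to the individual uncertain terms, that method produces a different matrix from the one in \cite{AM}, and a conversion by Schur complements remains to be done. Replacing a Schur complement by a suitable entry of the test vector is also a known device; see Peet \cite[Lemma 1]{Peet}. The factorization of $[\,I\ \ M_1\,]$ that we use is its polar decomposition. The contribution here is the test vector that fits the LMI of \cite{AM} as it stands.

Section 2 fixes the model and the performance measures. Section 3 contains the theorem and its proof. Section 4 treats boundary points of the LMI, which arise in the optimization, and ends with an example.

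\section{Problem Statement}

The plant of \cite{AM} is
\begin{align}
(\Sigma):\quad \dot x&=(A+\Delta A(t))x+\Phi(x,u)+Bw,\label{sys1}\\
y&=(C+\Delta C(t))x+Dw,\label{sys2}
\end{align}
with state $x\in\mathbb{R}^n$, known input $u$, measurement $y$ and disturbance $w\in\mathcal{L}_2[0,\infty)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathcal{L}_2}$ for the signal norm. On an open set $\mathcal{D}\subseteq\mathbb{R}^n$ containing the origin, and for every admissible $u$,
\begin{equation}
\Phi(0,u)=0,\qquad
\|\Phi(x_1,u)-\Phi(x_2,u)\|\le\gamma\|x_1-x_2\|\quad\forall\,x_1,x_2\in\mathcal{D}.\label{lip}
\end{equation}
The uncertainties are
\begin{equation}
\Delta A(t)=M_1F(t)N_1,\qquad \Delta C(t)=M_2F(t)N_2,\qquad F^T(t)F(t)\le I,\label{unc}
\end{equation}
where the real matrices $M_i$, $N_i$ are known and $F$ is not. The functions $F$ and $t\mapsto\Phi(v,u(t))$, $v\in\mathcal{D}$, are measurable. Trajectories are absolutely continuous, and relations involving derivatives hold almost everywhere.

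\subsection{Disturbance Attenuation Level}

For the observer
\begin{equation}
\dot{\hat x}=A\hat x+\Phi(\hat x,u)+L(y-C\hat x),\label{obs}
\end{equation}
put $e=x-\hat x$, $\Phi=\Phi(x,u)$ and $\hat\Phi=\Phi(\hat x,u)$. Then
\begin{equation}
\dot e=(A-LC)e+\Phi-\hat\Phi+(B-LD)w+(\Delta A-L\Delta C)x.\label{err}
\end{equation}
Since $x$ drives \eqref{err}, stability refers to the pair $(e,x)$ with $w=0$. The performance output is $z=He$ for a given matrix $H$. The attenuation level $\mu$ is achieved if $\|z\|_{\mathcal{L}_2}\le\mu\|w\|_{\mathcal{L}_2}$ whenever $e(0)=x(0)=0$.

\subsection{Guaranteed Decay Rate}

As in \cite[Section 2.2]{AM}, the decay rate concerns the nominal undisturbed plant, that is, $\Delta A=0$, $\Delta C=0$ and $w=0$. The rate $\beta$ is guaranteed if $\exp(\beta t)\|e(t)\|\to0$ along its trajectories.

\section{$H_\infty$ Observer Synthesis}

We state \cite[Theorem 1]{AM} for an arbitrary feasible point and write its conclusions as explicit estimates.

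\medskip
\noindent\textbf{\emph{Note.}} Blocks marked $\star$ are determined by symmetry, and $\col(\cdot)$ stacks its arguments vertically. For $P>0$, $\kappa(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$.

\medskip
\noindent\textbf{Theorem 1} (Abbaszadeh and Marquez)\textbf{.}
{\itshape Let $(\Sigma)$ satisfy \eqref{lip} and \eqref{unc}. Suppose that the scalars $\beta,\gamma,\mu>0$ and the matrices $P_1>0$, $P_2>0$, $G$ satisfy
\begin{equation}
\mathcal{M}\triangleq
\begin{bmatrix}
\Psi_1&0&\Omega_1\\ \star&\Psi_2&\Omega_2\\ \star&\star&-\mu^2I
\end{bmatrix}<0,\label{LMI}
\end{equation}
where
\begin{gather*}
Q=-(A^TP_1+P_1A+2\beta P_1-C^TG^T-GC),\\
R=A^TP_2+P_2A+2N_1^TN_1+N_2^TN_2,\qquad S=(I+M_1M_1^T)^{1/2},\\
\Psi_1=\begin{bmatrix}
H^TH-Q&\gamma I&P_1S&GM_2\\ \star&-I&0&0\\ \star&\star&-I&0\\ \star&\star&\star&-I
\end{bmatrix},\qquad
\Psi_2=\begin{bmatrix}
R&\gamma I&P_2S\\ \star&-I&0\\ \star&\star&-I
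\end{bmatrix},\\
\Omega_1=\col(P_1B-GD,0,0,0),\qquad \Omega_2=\col(P_2B,0,0).
\end{gather*}
Take $L=P_1^{-1}G$ in \eqref{obs}, and let $V_1=e^TP_1e$, $V_2=x^TP_2x$ and $V=V_1+V_2$. Then there is $\delta>0$, independent of $\Phi$, $u$, $F$ and the initial states, such that the following hold as long as $x$ and $\hat x$ stay in $\mathcal{D}$.
\begin{itemize}
\item[(i)] If $w=0$, then $V(t)\le\exp(-2\delta t)V(0)$.
\item[(ii)] $V(t)+\int_0^t\|z\|^2\,ds\le V(0)+\mu^2\int_0^t\|w\|^2\,ds$.
\item[(iii)] If $\Delta A=0$, $\Delta C=0$ and $w=0$, then
$\|e(t)\|\le\kappa(P_1)^{1/2}\exp(-(\beta+\delta)t)\|e(0)\|$.
\end{itemize}
These estimates hold for all $t\ge0$ if $\mathcal{D}=\mathbb{R}^n$, or if $V(0)+\mu^2\|w\|_{\mathcal{L}_2}^2$ is sufficiently small.

Thus the error dynamics is asymptotically stable with attenuation level $\mu$ and decay rate $\beta$, globally if $\mathcal{D}=\mathbb{R}^n$ and locally otherwise. In particular, this holds with $\gamma=\gamma^*$ for any feasible value $\gamma^*$ obtained in maximizing $\gamma$ subject to \eqref{LMI}.}

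\medskip
\noindent\textbf{Proof:} Define
\[
a=S^{-1}(\Phi-\hat\Phi+M_1FN_1x),\qquad b=-FN_2x,\qquad c=S^{-1}(\Phi+M_1FN_1x),
\]
so that \eqref{err} and \eqref{sys1} become
\begin{equation}
\dot e=(A-LC)e+Sa+LM_2b+(B-LD)w,\qquad \dot x=Ax+Sc+Bw.\label{dyn}
\end{equation}
The matrix $U=S^{-1}[\,I\ \ M_1\,]$ satisfies $UU^T=I$, so, like $F$, it does not increase norms. Since $a=U\col(\Phi-\hat\Phi,FN_1x)$ and $c=U\col(\Phi,FN_1x)$, \eqref{lip} gives
\begin{equation}
\|a\|^2+\|b\|^2+\|c\|^2\le\gamma^2\|e\|^2+\gamma^2\|x\|^2+2\|N_1x\|^2+\|N_2x\|^2.\label{size}
\end{equation}

The test vector is
\[
\xi=\col(\xi_1,\xi_2,w),\qquad \xi_1=\col(e,\gamma e,a,b),\qquad \xi_2=\col(x,\gamma x,c).
\]
As $G=P_1L$, we have $-e^TQe=2e^TP_1(A-LC)e+2\beta V_1$. Multiplying out and recognizing $\dot V_1=2e^TP_1\dot e$ and $\dot V_2=2x^TP_2\dot x$ from \eqref{dyn}, we obtain the identities
\begin{align}
\xi_1^T\Psi_1\xi_1+2\xi_1^T\Omega_1w&=\dot V_1+2\beta V_1+\|z\|^2+\gamma^2\|e\|^2-\|a\|^2-\|b\|^2,\label{id1}\\
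\xi_2^T\Psi_2\xi_2+2\xi_2^T\Omega_2w&=\dot V_2+\gamma^2\|x\|^2+2\|N_1x\|^2+\|N_2x\|^2-\|c\|^2.\label{id2}
\end{align}
Choose $\epsilon,\delta>0$ with $\mathcal{M}\le-\epsilon I$ and $2\delta P_i\le\epsilon I$ for $i=1,2$. Adding \eqref{id1} and \eqref{id2} and using \eqref{size},
\begin{equation}
\dot V+2\beta V_1+\|z\|^2-\mu^2\|w\|^2\le\xi^T\mathcal{M}\xi\le-2\delta V.\label{diss}
\end{equation}
Integration gives (i) and (ii).

In (iii) we may take $F=0$, so that $b=0$ and $\|a\|\le\gamma\|e\|$. Since $\Psi_1\le-\epsilon I$, identity \eqref{id1} alone gives $\dot V_1+2\beta V_1\le\xi_1^T\Psi_1\xi_1\le-2\delta V_1$, and (iii) follows.

Finally, choose $\rho>0$ such that $V\le\rho$ implies $x,\hat x\in\mathcal{D}$; any $\rho$ will do if $\mathcal{D}=\mathbb{R}^n$. If $V(0)+\mu^2\|w\|_{\mathcal{L}_2}^2\le\rho$, then (ii) confines $(x,\hat x)$ to the compact subset $\{V\le\rho\}$ of $\mathcal{D}\times\mathcal{D}$. The trajectory therefore exists, and stays there, for all $t\ge0$. $\blacksquare$

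\medskip
\noindent\textbf{Remark 1.} The objective function plays no part in the proof. The Pareto design of \cite[Theorem 2]{AM} minimizes $-\lambda\gamma+(1-\lambda)\mu^2$, for a fixed $\lambda\in[0,1]$, under the same constraint. Its guarantees are thus also contained in Theorem 1.

\section{Performance at the Boundary of the Feasible Set}

Since \eqref{LMI} is strict, a feasible $\gamma$ can always be increased slightly. The maximum in \cite{AM} is therefore, strictly speaking, a supremum, and Theorem 1 covers every feasible point approaching it. One may instead maximize over $\mathcal{M}\le0$. When that maximum is attained with $P_1,P_2>0$, the same test vector gives the following result at the optimum itself.

\medskip
\noindent\textbf{Proposition 1.}
{\itshape In Theorem 1, replace \eqref{LMI} by $\mathcal{M}\le0$ and keep the other hypotheses. Suppose that $\mathcal{D}=\mathbb{R}^n$ or that $V(0)+\mu^2\|w\|_{\mathcal{L}_2}^2$ is sufficiently small. Then (i)--(iii) hold for all $t\ge0$ with $\delta=0$. Moreover, if $w=0$, then $e(t)\to0$ for every admissible $F$.}

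\medskip
\noindent\textbf{Proof:} The proof of Theorem 1 with $\epsilon=\delta=0$ gives the first assertion. If $w=0$, then \eqref{diss} yields $\dot V\le-2\beta V_1$. Hence $e$ and $x$ are bounded and $V_1$ is integrable on $[0,\infty)$. By \eqref{err}, $\dot e$ is bounded, and so is $\dot V_1$. Thus $V_1^2$ has the integrable derivative $2V_1\dot V_1$ and tends to a limit. The limit is zero because $V_1$ is integrable. $\blacksquare$

\medskip
The definitions in Section 2 take the decay rate for the nominal plant, and the attenuation level for zero initial values of both $e$ and $x$. A scalar example shows that neither convention can be dropped.

\medskip
\noindent\textbf{Example:} Let
\[
A=-1,\qquad C=H=M_1=1,\qquad N_1=\tfrac14,\qquad B=D=M_2=N_2=0,\qquad \Phi=0,
\]
and take $\beta=2$, $\gamma=\frac14$, $\mu=1$, $P_1=1$, $P_2=\frac12$ and $G=3$. Then $\Omega_1$ and $\Omega_2$ vanish, $S=\sqrt2$, $Q=4$ and $R=-\frac78$. Condition \eqref{LMI} reduces to
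\[
-3+\tfrac1{16}+2<0,\qquad -\tfrac78+\tfrac1{16}+\tfrac12<0,
\]
so it holds, and $L=3$. For $F=1$ and $w=0$, the equations $\dot x=-\frac34x$ and $\dot e=-4e+\frac14x$ have the solution
\[
x(t)=13\exp(-\tfrac34t),\qquad e(t)=\exp(-\tfrac34t)-\exp(-4t).
\]
Under this uncertainty the error decays only at rate $\frac34<\beta$. Also $z\not\equiv0$, although $e(0)=0$ and $w=0$.

\section{Conclusion}

The robust filtering theorem of Abbaszadeh and Marquez follows from evaluating its LMI at a single vector. Once the nonlinearity and the uncertainty in the state matrix are merged through $S^{-1}[\,I\ \ M_1\,]$, two identities and one norm bound give stability, the attenuation level and the nominal decay rate. For the nonstrict LMI with positive definite $P_1$ and $P_2$, the same computation retains the gain bound, the nominal exponential bound with rate $\beta$, and convergence of the undisturbed error.

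\end{document}
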